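# What Can a Logistic Adjustment Cost? Sharp Efficiency Comparisons in Covariate-Adaptive Randomizations with Imperfect Compliance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logistic and linear regression adjustments cannot be ranked by efficiency. We determine how much the logistic one can lose. For the local average treatment effect (LATE), a logistic first stage changes the asymptotic standard error by a fraction of at most $|t|/\sqrt{F_D}$, where $t$ and $F_D$ are the $t$-statistic and first-stage $F$-statistic of the linearly adjusted estimator. For a binary response, the logistic variance is at most 4 times the linearly adjusted variance and at most $2+2\pi(1-\pi)$ times the unadjusted one, where $\pi$ is the assignment probability. All three bounds are sharp. We also find the exact worst-case prediction loss of every continuous link fitted by moment matching, and only the uniform link never loses. It leads to a nonlinear LATE adjustment for bounded outcomes with the largest gain that can be guaranteed from the linear regression coefficients and the covariate distribution.

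## 1 Introduction

In experiments with imperfect compliance, treatment take-up is binary, so it is natural to adjust it for covariates by logistic regression. Jiang, Linton, Tang and Zhang (2022, henceforth JLTZ) analyze this choice under covariate-adaptive randomization. They arrange several LATE estimators in a partial order of efficiency (their Figure 1). Their logistic estimator (NL) is comparable neither with the optimal linear estimator (L) nor with the unadjusted estimator (NA) of Bugni and Gao (2021).

A missing comparison says nothing about the size of the possible loss. How much worse than L or NA can NL be? Does a correct logistic model protect against the loss? Would another link remove it? This paper answers these questions in three steps.

First, we give sharp bounds for the logit. For the LATE, the bound can be estimated from the linear regressions alone. It is approached with a correctly specified logit and a constant treatment effect. For a binary response, such as take-up itself, the bounds are universal constants.

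Second, we treat all continuous links, fitted by the moment equations that define the logit. The worst-case ratio of mean squared prediction error to that of the linear probability model is exactly $(1+\Gamma)^2$. Here $\Gamma$ is the largest gap between the concave and convex envelopes of the link. The ratio is 4 for every link with unbounded support, and it is 1 only for the uniform link.

Third, we extend the uniform link to the four regressions behind the LATE. The resulting estimator is never less efficient than L. Its guaranteed gain equals the smallest gap between L and the efficiency bound that is compatible with L's coefficients and the covariate distribution.

Our question continues the study of harmful adjustment by Freedman (2008) and Lin (2013). For nonlinear adjustments, Guo and Basse (2020) prove asymptotic normality, and Negi and Wooldridge (2020) prove efficiency gains under correct specification. Cohen and Fogarty (2020) exhibit losses under misspecification and remove them by a second regression on the fitted values. That device also underlies JLTZ's estimator F, Bannick et al. (2023), and the augmented estimator of Kakehi (2026), who stresses that predicting outcome and take-up separately can miss the combination relevant to the LATE. We know of no earlier sharp bound on the loss from a logistic adjustment.

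We borrow several ingredients. Lemma E.1(iii) is the population form of an inequality of Tjur (2009). The uniform link appears in Deville and Särndal (1992), Zhang (2004) and Horrace and Oaxaca (2006). Minimax prediction under moment constraints is developed by Grünwald and Dawid (2004) and Farnia and Tse (2016), and projection links by Blondel (2019). Section 5 applies that principle to the variance of the LATE estimator.

**Acronyms.** NA, L, NL and F are JLTZ's labels. P denotes the projected adjustment of Section 5.

## 2 Setting

### 2.1 Setup

Unit $i$ has an assignment $A_i\in\{0,1\}$, a stratum $S_i$ in a finite set, covariates $X_i$, potential treatments $D_i(a)\in\{0,1\}$ and potential outcomes $Y_i(d)$. We observe $D_i=D_i(A_i)$ and $Y_i=Y_i(D_i)$. Let $I_a(s)=\{i:A_i=a,S_i=s\}$ have size $n_a(s)$, and put $n(s)=n_0(s)+n_1(s)$ and $\hat\pi(s)=n_1(s)/n(s)$.

**Assumption 1.**

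(i) The vectors $(Y_i(1),Y_i(0),D_i(1),D_i(0),S_i,X_i)$ are i.i.d. They are jointly independent of $(A_1,\dots,A_n)$ given $(S_1,\dots,S_n)$.

(ii) For each $s$, $\mathbb P(S=s)>0$ and $\hat\pi(s)\to_p\pi(s)\in(0,1)$.

(iii) $D(1)\ge D(0)$, $H:=\mathbb E[D(1)-D(0)]>0$, and $\mathbb E\,Y(d)^4<\infty$ for $d=0,1$.

Let $W(a)=Y(D(a))$. The LATE is $\tau=\mathbb E[W(1)-W(0)]/H$. A *response* $R$ is a pair $(R(1),R(0))$ indexed by assignment. Examples are $D$, $W$, and $U$, where $U(a)=W(a)-\tau D(a)$.

### 2.2 Adjusted Estimators and Their Variances

Given fitted functions $\hat f_a$ of $(S,X)$, define

$$\hat\theta_R=\frac1n\sum_{i=1}^n\left[\frac{A_i(R_i-\hat f_{1i})}{\hat\pi(S_i)}-\frac{(1-A_i)(R_i-\hat f_{0i})}{1-\hat\pi(S_i)}+\hat f_{1i}-\hat f_{0i}\right],\qquad \hat\tau=\frac{\hat\theta_W}{\hat\theta_D}.$$

Put $\omega_1=1-\pi(S)$ and $\omega_0=\pi(S)$. For any pair indexed by assignment, a bar denotes the weighted average, as in $\bar f=\omega_1f_1+\omega_0f_0$. Define the seminorm $\|\xi\|^2=\mathbb E[\operatorname{Var}(\xi\mid S)/(\omega_0\omega_1)]$, and let

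$$V_R(g)=\mathbb E\left[\frac{\operatorname{Var}(R(1)-g\mid S)}{\pi(S)}+\frac{\operatorname{Var}(R(0)-g\mid S)}{1-\pi(S)}\right]+\operatorname{Var}\big(\mathbb E[R(1)-R(0)\mid S]\big).\tag{2.1}$$

The identity $\omega_1x^2+\omega_0y^2=(\omega_1x+\omega_0y)^2+\omega_0\omega_1(x-y)^2$ gives

$$V_R(g)=\operatorname{Var}\big(R(1)-R(0)\big)+\|\bar R-g\|^2.\tag{2.2}$$

We use JLTZ's Theorem 3.1 in the following form. Let Assumption 1 hold. Suppose each fitted function has a nonrandom square-integrable limit $f_a$, and that $\delta=\hat f_a-f_a$ satisfies, for every $s$,

$$\frac{\sum_{i\in I_1(s)}\delta_i}{n_1(s)}-\frac{\sum_{i\in I_0(s)}\delta_i}{n_0(s)}=o_p(n^{-1/2}),\qquad \frac1n\sum_{i=1}^n\delta_i^2=o_p(1).\tag{2.3}$$

Then $\sqrt n(\hat\tau-\tau)\rightsquigarrow\mathcal N(0,\sigma^2(g))$, where

$$\sigma^2(g)=V_U(g)/H^2,\qquad g=\bar f^W-\tau\bar f^D,$$

and JLTZ's plug-in variance estimator is consistent. The full-compliance case of the same theorem shows that $\hat\theta_R$ has asymptotic variance $V_R(\bar f)$. Their Theorem 4.1 identifies $\underline\sigma^2=\sigma^2(\mathbb E[\bar U\mid S,X])$ as the semiparametric efficiency bound, under regularity conditions.

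**Assumption 2.** The regressor $\Psi=\Psi_S(X)$ has fixed dimension, first entry one, and a finite moment of some order above two. Each $\mathbb E[\Psi\Psi^\top\mid S=s]$ is nonsingular. Whenever a logit is fitted, its population likelihood has a maximizer.

Let $\ell_a^R$ and $m_a^R$ be the population linear and logistic fits of $R(a)$ on $\Psi$, computed stratum by stratum. If $R(0)\equiv0$, set $m_0^R=0$. The first-order conditions are

$$\mathbb E[(R(a)-\ell^R_a)\Psi\mid S]=0,\qquad\mathbb E[(R(a)-m^R_a)\Psi\mid S]=0.\tag{2.4}$$

The sample fits satisfy (2.3) by JLTZ's Theorems 5.3 and 5.4. The estimators NA, L and NL correspond to

$$g_{NA}=0,\qquad g_L=\bar\ell^W-\tau\bar\ell^D,\qquad g_{NL}=\bar\ell^W-\tau\bar m^D.$$

We write $\sigma^2_{NA}$, $\sigma^2_L$ and $\sigma^2_{NL}$ for their variances. Since $g_L$ is the linear projection of $\bar U$, (2.2) gives $\sigma_L\le\sigma_{NA}$.

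## 3 Sharp Bounds for the Logistic Adjustment

### 3.1 The LATE

For $\sigma_L>0$, define

$$\kappa=\frac{|\tau|\sqrt{V_D(\bar\ell^D)}}{H\sigma_L}.$$

This is the probability limit of $|t|/\sqrt{F_D}$, where $t=\sqrt n\,\hat\tau_L/\hat\sigma_L$ and $F_D$ is the squared $t$-statistic of the linearly adjusted $\hat\theta_D$.

**Theorem 3.1.** *Suppose Assumptions 1 and 2 hold and $\sigma_L>0$.*

*(i) We have*
$$\left|\frac{\sigma_{NL}}{\sigma_L}-1\right|\le\kappa,\qquad\text{and hence}\qquad\sigma_{NL}\le(1+\kappa)\sigma_{NA}.$$
*If $D(0)\equiv0$, then $\kappa$ can be replaced by $\kappa\max_s\sqrt{1-\pi(s)}$.*

*(ii) Fix $\pi\in(0,1)$, $\kappa_0>0$ and a sign. There is a sequence of distributions with one stratum, one covariate, a constant treatment effect and correctly specified logits along which*
$$\kappa\to\kappa_0,\qquad \sigma_L/\sigma_{NA}\to1,\qquad \sigma_{NL}/\sigma_L\to|1\pm\kappa_0|.$$
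*There is another such sequence, with $D(0)\equiv0$ and $H=1/2$, for which the last limit is $|1\pm\kappa_0\sqrt{1-\pi}|$.*

The theorem has two consequences. First, the choice between L and NL matters little when the first stage is much more significant than the LATE. With $t=3$ and $F_D=900$, the estimated bound is 10%.

Second, the ratio $\sigma_{NL}/\sigma_{NA}$ is unbounded even when the logit is correct. The reason is that nonlinearity in take-up passes into the outcome and cancels in $Y-\tau D$. NL removes it from $D$ alone, which undoes the cancellation.

### 3.2 Binary Responses

**Theorem 3.2.** *Suppose Assumptions 1 and 2 hold and $R(0),R(1)\in\{0,1\}$. Then*

$$V_R(\bar m^R)\le4\,V_R(\bar\ell^R),\tag{3.1}$$

$$V_R(\bar m^R)\le\Big(2+2\max_s\pi(s)(1-\pi(s))\Big)V_R(0).\tag{3.2}$$

*For every $\pi\in(0,1)$, neither constant can be lowered, even with one stratum, at most two covariates and $R(1)\ge R(0)$.*

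The bounds hold for any fixed number of covariates and any degree of misspecification. In particular, a logistic adjustment never multiplies the unadjusted variance by more than $5/2$. With $R=D$, the theorem concerns the share of compliers. With a binary outcome and $R=W$, it concerns the intention-to-treat effect. It then also covers the LATE at $\tau=0$ when the outcome is adjusted by a logit, since $U=W$ there.

## 4 General Link Functions

We next ask whether the factor 4 is peculiar to the logit. Consider one binary variable $R$ and a square-integrable regressor $\Psi$ that contains a constant. Let $\ell$ be the linear projection of $R$ on $\Psi$, and let $G$ be a continuous distribution function. A *$G$-fit* is a function $m=G(\Psi^\top\beta)$ such that

$$\mathbb E[(R-m)\Psi]=0.\tag{4.1}$$

For the logit this is the likelihood equation. For other links it is a moment-matching equation, which generally differs from the likelihood equation. Because $G$ is monotone, any two solutions give the same $m$ almost surely.

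Let $J$ be the closure of $\{x:0<G(x)<1\}$. Let $G^+$ be the least concave majorant of $G$ on $J$, and $G^-$ its greatest convex minorant on $J$. Define

$$\Gamma(G)=\sup_{x\in J}\,\big[G^+(x)-G^-(x)\big]\in[0,1].$$

**Theorem 4.1.** *Every $G$-fit satisfies*
$$\mathbb E(R-m)^2\le(1+\Gamma(G))^2\,\mathbb E(R-\ell)^2 .$$
*For every $G$ the constant is the best possible, even among finitely supported distributions with at most two covariates. It equals 4 whenever $J$ is unbounded. It equals 1 if and only if $G$ is a uniform distribution function.*

We add three comments. First, intermediate values occur: $G(x)=x^2$ on $[0,1]$ has $\Gamma=1/4$ and constant $25/16$.

Second, the theorem applies to empirical distributions. In every dataset where the logit estimate exists, its residual sum of squares is at most four times that of the linear probability model.

Third, when $D(0)\equiv0$, (2.2) gives

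$$V_D(\bar m)-V_D(\bar\ell)=\mathbb E\left[\frac{1-\pi(S)}{\pi(S)}\Big\{(D(1)-m_1)^2-(D(1)-\ell_1)^2\Big\}\right].$$

So under one-sided noncompliance, the uniform link is the only one whose fit never increases the first-stage variance relative to the linear fit.

## 5 A Projected Adjustment

### 5.1 Construction

Theorem 3.1(ii) shows that fitting take-up better need not improve the LATE estimator. We therefore treat the four regressions together.

Suppose the outcome is bounded, and rescale it to $[0,1]$. Then $Z=(W(1),W(0),D(1),D(0))^\top$ lies in the polytope

$$\mathcal C=\{(y_1,y_0,d_1,d_0)\in[0,1]^4:\ |y_1-y_0|\le d_1-d_0\},$$

which encodes the range, monotonicity and exclusion restrictions (compare Balke and Pearl, 1997). If the design forces $D(0)\equiv0$, set $d_0=0$ and delete the last coordinate throughout this section. Define

$$w_s=\big(1-\pi(s),\ \pi(s),\ -\tau(1-\pi(s)),\ -\tau\pi(s)\big)^\top,\qquad M_s=\mathbb E[Z\Psi^\top\mid S=s],$$

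so that $\bar U=w_S^\top Z$. Given the law of $(S,X)$, knowing the matrices $M_s$ is the same as knowing the coefficients of the four linear regressions. The ideal adjustment $\mathbb E[\bar U\mid S,X]$ belongs to the convex set

$$\mathcal K=\big\{w_S^\top f(S,X):\ f\text{ takes values in }\mathcal C,\ \ \mathbb E[f\Psi^\top\mid S=s]=M_s\text{ for all }s\big\}.$$

The linear adjustment $g_L$ need not belong to $\mathcal K$. We replace it by the nearest point of $\mathcal K$, which can be computed by a finite-dimensional convex program. Let

$$\Omega(u,w)=\max_{z\in\mathcal C}\Big\{u^\top z-\tfrac12(w^\top z)^2\Big\},$$

and let $T(u,w)$ be the value of $w^\top z$ at a maximizer. This value is unique (Appendix D). In the scalar case $\mathcal C=[0,1]$ and $w=1$, the map $T$ is the uniform link. Put

$$K_s(B)=\mathbb E[\Omega(B\Psi,w_s)\mid S=s]-\operatorname{tr}(B^\top M_s),\qquad B_s\in\arg\min_BK_s(B),\qquad g_P=T(B_S\Psi,w_S).$$

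For estimation, form $\hat w_s$ from $\hat\pi(s)$ and $\hat\tau_L$. Form $\hat M_s$ from the averages of $Y_i\Psi_i^\top$ and $D_i\Psi_i^\top$ over $I_1(s)$ and $I_0(s)$. Let $\hat B_s$ minimize

$$\hat K_s(B)=\frac1{n(s)}\sum_{i:S_i=s}\Omega(B\Psi_i,\hat w_s)-\operatorname{tr}(B^\top\hat M_s),$$

with $\hat B_s=0$ if there is no minimizer. The estimator $\hat\tau_P$ uses $\hat f^W_1=\hat f^W_0=T(\hat B_S\Psi,\hat w_S)$ and $\hat f^D_1=\hat f^D_0=0$.

### 5.2 Asymptotic Properties and Optimality

**Assumption 3.** $Y(0),Y(1)\in[0,1]$. For each $s$, the matrix $\mathbb E\big[\Psi\Psi^\top1\{\mathbb E[Z\mid S,X]\in\operatorname{int}\mathcal C\}\mid S=s\big]$ is nonsingular.

Let $\mathcal Q$ be the class of distributions with outcomes in $[0,1]$ and no defiers that share the true law of $(S,X)$ and the true matrices $M_s$. The quantities $\tau$, $H$, $g_L$ and $g_P$ are constant on $\mathcal Q$. Define

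$$\Delta=\|g_P-g_L\|^2/H^2.$$

**Theorem 5.1.** *Suppose Assumptions 1–3 hold.*

*(i) Each $K_s$ has a minimizer. For any choice of minimizers, $g_P$ is the unique point of $\mathcal K$ nearest to $g_L$.*

*(ii) $\sqrt n(\hat\tau_P-\tau)\rightsquigarrow\mathcal N(0,\sigma_P^2)$ with $\sigma^2_P=\sigma^2(g_P)$, and JLTZ's variance estimator is consistent.*

*(iii) At every member of $\mathcal Q$, $\sigma_P^2\le\sigma_L^2-\Delta$.*

*(iv) At some member of $\mathcal Q$, $\sigma_P^2=\sigma_L^2-\Delta=\underline\sigma^2$, and every square-integrable $g(S,X)$ has $\sigma^2(g)=\sigma_P^2+\|g-g_P\|^2/H^2$.*

We draw three conclusions. First, P is never less efficient than L, and it is strictly more efficient whenever $g_L\notin\mathcal K$. If $g_L\in\mathcal K$, their variances coincide.

Second, (iii) and (iv) give

$$\max_g\ \inf_{\mathcal Q}\ \big[\sigma_L^2-\sigma^2(g)\big]=\Delta=\min_{\mathcal Q}\ \big[\sigma_L^2-\underline\sigma^2\big].$$

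The maximizer $g_P$ is unique up to stratum-specific constants. The logistic likelihood depends on the distribution only through $M_s$ and the law of $(S,X)$. So NL is one of the competitors in this maximum.

Third, P needs no second regression on fitted values, and no rank condition on them. JLTZ's estimator F does run such a regression and thereby uses moments beyond $M_s$. We do not rank P against F.

**Example.** Take one stratum, $X$ uniform on $[-1,1]$ and $\Psi=(1,X)^\top$. Let $Y(1)=Y(0)=Y$ be binary with mean $1/2$ and $0<\mathbb E[Y\mid X]<1$. Suppose $\operatorname{Cov}(Y,X)=(3-b^2)/12$ for some $b\in(0,1]$. Let all three compliance types occur, independently of $(X,Y)$.

Then $\tau=0$, and the members of $\mathcal K$ take values in $[0,1]$. Let $g_b$ be $\eta=1/2+X/(2b)$ clipped to $[0,1]$. It has the same mean and the same covariance with $X$ as $Y$, so it lies in $\mathcal K$. Every $g\in\mathcal K$ satisfies $\mathbb E[g_b(g-g_b)]\ge\mathbb E[\eta(g-g_b)]=0$, so $g_P=g_b$. Since $\operatorname{Var}g_b=1/4-b/6$ and $\operatorname{Var}g_L=(3-b^2)^2/48$, part (iii) yields

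$$\frac{\sigma_P^2}{\sigma_L^2}\le\frac{8b}{3+6b^2-b^4},$$

whatever the shape of $\mathbb E[Y\mid X]$. The bound is about $0.90$ at $b=1/2$ and $0.59$ at $b=1/4$, and it tends to zero with $b$.

### 5.3 Practical Recommendation

Compute $|t|/\sqrt{F_D}$ from the linear adjustment before considering a logistic first stage. If it is small, NL can neither help nor hurt much. If it is large, a well-fitting logit is no evidence that NL is safe. For bounded outcomes, P is a nonlinear alternative that cannot lose to L. These are first-order asymptotic statements for a fixed number of strata and regressors. We have not studied finite-sample performance.

## Appendix

Throughout, $\lambda$ is the logistic distribution function. By (2.2) and the triangle inequality,

$$\big|\sqrt{V_R(g)}-\sqrt{V_R(g')}\big|\le\|g-g'\|.\tag{$*$}$$

### A Proof of Theorem 3.1

(i) We have $g_{NL}-g_L=-\tau(\bar m^D-\bar\ell^D)$. Applying $(*)$ to $U$, and then Lemma E.2, gives

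$$H|\sigma_{NL}-\sigma_L|\le|\tau|\,\|\bar m^D-\bar\ell^D\|\le|\tau|\sqrt{V_D(\bar\ell^D)}.$$

The one-sided bound follows from the second part of that lemma.

(ii) For $j\ge2$, let $X$ be symmetric, with $|X|=j$ with probability $1/j$ and $|X|=1$ otherwise. Let $\Psi=(1,X)^\top$ and $\zeta=\operatorname{sign}X$. Let $\xi$ be uniform on $[0,1]$ and independent of $X$. For $u\in\{-1,1\}$, set

$$D(a)=1\{\xi\le\lambda(jX+a-1)\},\qquad Y(d)=\tau d+u\zeta .$$

The logits are correct, $H>0$, and $U(a)=u\zeta$. As $j\to\infty$, $m^D_a\to(1+\zeta)/2$ uniformly on the support.

The linear projection of a variable bounded by $C$ has variance at most $C^2(\mathbb E|X|)^2/\mathbb EX^2\le4C^2/j$. So every linear fit has vanishing variance. With $q=\pi(1-\pi)$, it follows that

$$V_U(0)=\frac1q,\qquad V_U(g_L)\to\frac1q,\qquad V_U(g_{NL})\to\frac{(u+\tau/2)^2}{q},\qquad V_D(\bar\ell^D)\to\frac1{4q}.$$

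Hence $\kappa\to|\tau|/2$, and we take $\tau=2\kappa_0$.

For the one-sided sequence, replace $D(0)$ by $0$. Then $H=1/2$, and the first two expressions are unchanged. The last two limits become $(u+\tau(1-\pi)/2)^2/q$ and $1/(4\pi)$. Hence $\kappa\to|\tau|\sqrt{1-\pi}/2$, and we take $\tau=2\kappa_0/\sqrt{1-\pi}$. ∎

### B Proof of Theorem 3.2

**Step 1: the constant 4.** Inequality (3.1) follows from $(*)$ and Lemma E.2.

With one stratum and $R(1)=R(0)=R$, (2.2) gives $V_R(\bar m)/V_R(\bar\ell)=\mathbb E(R-m)^2/\mathbb E(R-\ell)^2$. By Theorem 4.1, this ratio comes arbitrarily close to 4. Those examples have finite support, so the fits depend continuously on the masses by the implicit function theorem. We may therefore also add a small mass of units with $R(1)>R(0)$.

**Step 2: inequality (3.2).** The last term of (2.1) is nonnegative and does not depend on $g$. So it suffices to bound the first term within each stratum. Let $v_a=\operatorname{Var}R(a)$ and $\bar v=\omega_1v_1+\omega_0v_0$.

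After multiplication by $\omega_0\omega_1$, the within-stratum term is $\bar v$ at $g=0$. At $g=\bar m$ it is

$$\bar v+\sum_a\omega_a^2\big[\operatorname{Var}m_a-2\operatorname{Cov}(R(a),m_a)\big]+2\omega_0\omega_1\Xi,\tag{B.1}$$

where

$$\Xi=\operatorname{Cov}(m_1,m_0)-\operatorname{Cov}(R(1),m_0)-\operatorname{Cov}(R(0),m_1).$$

By Lemma E.1, each bracket in (B.1) is at most $v_a$. Since $m_1-R(1)$ has mean zero and $0\le m_0\le1$,

$$\operatorname{Cov}(m_1-R(1),m_0)\le\mathbb E(m_1-R(1))^+=\mathbb E[m_1(1-R(1))]=v_1-\operatorname{Cov}(R(1),m_1)\le v_1.$$

Also $-\operatorname{Cov}(R(0),m_1)\le\sqrt{v_0v_1}$. Thus $\Xi\le v_1+\sqrt{v_0v_1}$, and by symmetry $\Xi\le v_0+\sqrt{v_0v_1}$. Averaging these with weights $\omega_1$ and $\omega_0$ gives $\Xi\le\bar v+(v_0+v_1)/2$. So (B.1) is at most

$$\bar v+\omega_1^2v_1+\omega_0^2v_0+\omega_0\omega_1(v_0+v_1)+2\omega_0\omega_1\bar v=(2+2\omega_0\omega_1)\,\bar v .$$

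**Step 3: sharpness of (3.2).** For $x>1$, put

$$y=x^2,\qquad\varepsilon=\lambda(-2y),\qquad\delta=\frac{2x\lambda(x)}{y(1/2+\varepsilon)},\qquad N=\frac{\delta(1/2-\varepsilon)}{\lambda(-y)}.$$

Take $\Psi=(1,X_0,X_1)^\top$ and the following distribution, normalized by its total mass $\Lambda=N+2+2\delta$.

| $(X_0,X_1)$ | $(R(0),R(1))$ | mass | $R(0)-\lambda(X_0)$ |
|---|---|---|---|
| $(-x,-x)$ | $(1,1)$ | $1$ | $\lambda(x)$ |
| $(x,x)$ | $(0,0)$ | $1$ | $-\lambda(x)$ |
| $(-y,y)$ | $(0,1)$ | $N$ | $-\lambda(-y)$ |
| $(0,2y)$ | $(1,1)$ | $\delta$ | $1/2$ |
| $(-2y,0)$ | $(0,0)$ | $\delta$ | $-\varepsilon$ |

Write $r_a=R(a)-\lambda(X_a)$. Then

$$\Lambda\,\mathbb Er_0=-N\lambda(-y)+\delta(1/2-\varepsilon)=0,$$
$$\Lambda\,\mathbb E[r_0X_0]=\Lambda\,\mathbb E[r_0X_1]=-2x\lambda(x)+y\delta(1/2+\varepsilon)=0.$$

The map $(X_0,X_1,R(0),R(1))\mapsto(-X_1,-X_0,1-R(1),1-R(0))$ preserves the distribution and turns $r_0$ into $-r_1$. So $r_1$ is also orthogonal to $\Psi$. The covariate points are not collinear, and hence $m_a=\lambda(X_a)$.

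Let $x\to\infty$. Then $\delta\to0$, $N\to\infty$ and $N\lambda(-y)^2\to0$. Both residuals tend to $1$ in the first row and to $-1$ in the second. Therefore

$$\Lambda v_a\to1,\qquad\Lambda\operatorname{Var}(R(1)-R(0))\to2,\qquad\Lambda\,\mathbb E\bar r^2\to2.$$

With $q=\pi(1-\pi)$, (2.1) gives $\Lambda V_R(0)\to1/q$, and (2.2) gives $\Lambda V_R(\bar m)\to2+2/q$. The ratio tends to $2+2q$. ∎

### C Proof of Theorem 4.1

**Step 1: the bound.** Let $\eta=\Psi^\top\beta$ and $r=R-m$. We may assume $\mathbb Er^2>0$. The positive and negative parts of $r$ are $R(1-m)$ and $(1-R)m$. By (4.1) they have a common mean $\mu>0$.

Let $\mathbb E_1$ and $\mathbb E_0$ be expectations reweighted by $R(1-m)/\mu$ and $(1-R)m/\mu$, respectively. Then (4.1) gives $\mathbb E_1\eta=\mathbb E_0\eta$, and

$$\mathbb Er^2=\mu\,\big[1+\mathbb E_0G(\eta)-\mathbb E_1G(\eta)\big].\tag{C.1}$$

Let $\eta^c$ be the point of $J$ nearest to $\eta$, so that $G(\eta^c)=G(\eta)$. Under $\mathbb E_0$ we have $G(\eta)>0$, so $\eta^c\le\eta$. Under $\mathbb E_1$ we have $G(\eta)<1$, so $\eta^c\ge\eta$. Hence $x_0:=\mathbb E_0\eta^c\le x_1:=\mathbb E_1\eta^c$.

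The function $G^+$ is concave, is at most one, and tends to one at the right end of $J$. It is therefore nondecreasing. By Jensen's inequality,

$$\mathbb E_0G(\eta)-\mathbb E_1G(\eta)\le G^+(x_0)-G^-(x_1)\le G^+(x_1)-G^-(x_1)\le\Gamma.$$

By (4.1) again,

$$\mu=\mathbb E[rR]=\mathbb E[r(R-\ell)]\le\sqrt{\mathbb Er^2\;\mathbb E(R-\ell)^2}.$$

Substituting both inequalities in (C.1) proves the bound.

**Step 2: sharpness.** The values $G^+(x)$ and $G^-(x)$ are the supremum and infimum of $\mathbb EG(\xi)$ over finitely supported $\xi$ in $J$ with mean $x$. So there are finitely supported $\xi_0,\xi_1$ with equal means for which $\gamma=\mathbb EG(\xi_0)-\mathbb EG(\xi_1)$ is arbitrarily close to $\Gamma$. Shrinking both slightly toward one interior point of $J$ keeps their means equal. By continuity of $G$, we may thus assume $0<G<1$ on their supports.

Define the law of $(R,\eta)$ by

$$\mathbb P(R=0,\eta=x)=\mu\,\frac{\mathbb P(\xi_0=x)}{G(x)},\qquad\mathbb P(R=1,\eta=x)=\mu\,\frac{\mathbb P(\xi_1=x)}{1-G(x)},$$

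where $\mu$ is the normalizing constant. For $r=R-G(\eta)$ we get

$$\mathbb Er=\mathbb E[r\eta]=0,\qquad\mathbb E[rR]=\mu,\qquad\mathbb Er^2=\mu(1+\gamma).$$

Take $\eta'=R-r/(1+\gamma)$ as a second covariate. Let $\Psi=(1,\eta,\eta')^\top$, dropping any redundant entry. Since $\mathbb E[r\eta']=0$, the function $G(\eta)$ is a $G$-fit.

The residual $R-\eta'=r/(1+\gamma)$ is also orthogonal to $\Psi$, so $\ell=\eta'$. The ratio of mean squared errors is therefore exactly $(1+\gamma)^2$.

**Step 3: the extreme values.** We have $\Gamma=0$ if and only if $G$ is both concave and convex on $J$, that is, uniform.

Suppose $J$ is unbounded above, and fix $\varepsilon\in(0,1/2)$. Choose $x'<x$ in $J$ with $G(x')<\varepsilon$ and $G(x)>1-\varepsilon$. Let $\xi_0=x$. Let $\xi_1$ equal $x'$ with probability $1-\varepsilon$, and $x'+(x-x')/\varepsilon$ otherwise. The means agree and $\gamma\ge1-3\varepsilon$, so $\Gamma=1$. The case where $J$ is unbounded below is symmetric. ∎

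### D Proof of Theorem 5.1

We work within stratum $s$ and write $\mathbb E_s$ for the conditional expectation.

**Step 1: the map $T$.** Let $z^*$ maximize $\phi(z)=u^\top z-(w^\top z)^2/2$ on $\mathcal C$. The first-order condition is

$$\big(u-(w^\top z^*)w\big)^\top(z-z^*)\le0\qquad\text{for all }z\in\mathcal C.\tag{D.1}$$

Expanding the quadratic gives $\phi(z^*)-\phi(z)\ge(w^\top(z-z^*))^2/2$. So all maximizers share the value of $w^\top z$.

If $\tilde z$ maximizes the objective $\tilde\phi$ belonging to $(\tilde u,\tilde w)$, then $\phi(z^*)-\phi(\tilde z)\le2\sup_{\mathcal C}|\phi-\tilde\phi|$. Hence, for $w$ and $\tilde w$ in a bounded set,

$$|T(u,w)-T(\tilde u,\tilde w)|^2\le C\big(|u-\tilde u|+|w-\tilde w|\big).\tag{D.2}$$

**Step 2: the population program.** The function $K_s$ is finite and convex. With $\mu_Z=\mathbb E[Z\mid S,X]$,

$$K_s(B)\ge\mathbb E_s\Big[\max_{z\in\mathcal C}(z-\mu_Z)^\top B\Psi\Big]-C.$$

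The integrand is nonnegative, and it is positive when $\mu_Z\in\operatorname{int}\mathcal C$ and $B\Psi\ne0$. So by Assumption 3 the expectation is positive for $B\neq0$. It is also continuous and positively homogeneous in $B$. Thus $K_s$ is coercive, and its set of minimizers $\mathcal B_s$ is nonempty, convex and compact.

The subdifferential of $\Omega(\cdot,w)$ at $u$ is the set of maximizers of $\phi$. For a finite convex integrand with an integrable Lipschitz constant, each subgradient of the expectation is the expectation of a measurable selection of subgradients (Rockafellar and Wets, 1982). Apply this to $0\in\partial K_s(B_s)$. It gives a measurable maximizer $f^*(s,X)\in\mathcal C$ at $(B_s\Psi,w_s)$ with $\mathbb E_s[f^*\Psi^\top]=M_s$. Hence $g_P=w_S^\top f^*\in\mathcal K$.

**Step 3: parts (i) and (iii).** Let $Z^\circ$ be any $\mathcal C$-valued random vector, jointly distributed with $X$, such that $\mathbb E_s[Z^\circ\Psi^\top]=M_s$. Put $h=w_s^\top Z^\circ$. By (D.1),

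$$g_P\,(h-g_P)\ge(B_s\Psi)^\top(Z^\circ-f^*),$$

and the right side has mean zero. Moreover $h-g_P$ is orthogonal to $\Psi$, and hence to $g_L$. Thus $\mathbb E_s[(g_P-g_L)(h-g_P)]\ge0$, which gives

$$\mathbb E_s(h-g_L)^2\ge\mathbb E_s(h-g_P)^2+\mathbb E_s(g_P-g_L)^2.$$

All three differences have conditional mean zero. Dividing by $\omega_0\omega_1$ and averaging over strata yields

$$\|h-g_L\|^2\ge\|h-g_P\|^2+\|g_P-g_L\|^2.\tag{D.3}$$

Letting $h$ range over $\mathcal K$ proves (i). Taking $Z^\circ=Z$ under any member of $\mathcal Q$, and using (2.2), proves (iii).

**Step 4: part (iv).** Write $f^*=(y_1,y_0,d_1,d_0)$, and put $c=d_1-d_0$ and $k=\max(y_1-c,\,y_0-c,\,0)$. Given $(S,X)$, draw an always-taker, a complier or a never-taker with probabilities $d_0$, $c$ and $1-d_1$.

Give compliers $Y(d)=(y_d-k)/c$, and give the other types $Y(1)=Y(0)=k/(1-c)$. Types of probability zero are ignored. These values lie in $[0,1]$ because $f^*\in\mathcal C$. For a binary outcome, use Bernoulli draws with these means.

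This distribution has $\mathbb E[Z\mid S,X]=f^*$. So it belongs to $\mathcal Q$ and has $\mathbb E[\bar U\mid S,X]=g_P$. Consequently, for every $g$,

$$\|\bar U-g\|^2=\|\bar U-g_P\|^2+\|g_P-g\|^2.$$

Together with (2.2), this proves (iv).

**Step 5: part (ii).** Given all assignments and strata, the observations in each $I_a(s)$ are i.i.d. from the stratum distribution, and $n_a(s)/n$ has a positive probability limit. Hence $\hat M_s\to_pM_s$. Also $\hat w_s\to_pw_s$, and so $\hat K_s(B)\to_pK_s(B)$ for each $B$.

Pointwise convergence in probability of convex functions is uniform on compact sets (Pollard, 1991). Fix $\varepsilon>0$. With probability tending to one, $\hat K_s$ is then larger on the boundary of the $\varepsilon$-neighborhood of $\mathcal B_s$ than at a fixed point of $\mathcal B_s$. By convexity, its minimizers exist and lie in that neighborhood. Therefore (D.2) and part (i) show that $\hat g=T(\hat B_s\Psi,\hat w_s)$ converges in probability to $g_P$, in the $L^2$ norm of the stratum.

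Consider the functions $T(B\Psi,w)$ with $(B,w)$ in a bounded set. They are uniformly bounded. By (D.2), they are Hölder continuous in the finite-dimensional parameter, with square-integrable coefficient $C|\Psi|^{1/2}$. Their bracketing numbers are thus polynomial, and the class is Donsker (van der Vaart and Wellner, 1996, Theorems 2.7.11 and 2.5.6).

By asymptotic equicontinuity, the average of $\hat g-g_P$ over each $I_a(s)$ equals its integral under the law of $X$ given $S=s$, up to $o_p(n^{-1/2})$. That integral is the same for both arms, which gives the first condition in (2.3). The second follows because the squared differences form a Glivenko–Cantelli class. JLTZ's Theorem 3.1 now gives (ii). ∎

### E Technical Lemmas

**Lemma E.1.** *Within one stratum and arm, let $R$ be binary with mean $p$ and variance $v$. Let $\ell$ and $m$ be its linear and logistic fits. Then:*

*(i) $\operatorname{Var}m\le v$;*

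*(ii) $\operatorname{Var}(m-\ell)\le\operatorname{Var}(R-\ell)$;*

*(iii) $\operatorname{Cov}(R,m)\ge0$.*

*Proof.* The case $R\equiv0$ is trivial. By (2.4), $\mathbb Em=p$. Since $m^2\le m$, (i) follows.

By (2.4), $m$ and $R$ have the same linear projection $\ell$. Hence

$$\operatorname{Var}(m-\ell)=\operatorname{Var}m-\operatorname{Var}\ell\le v-\operatorname{Var}\ell=\operatorname{Var}(R-\ell).$$

For (iii), the logistic fit has at least the likelihood of the constant $p$. Using $\log x\le x-1$,

$$0\le\mathbb E\Big[R\log\frac mp+(1-R)\log\frac{1-m}{1-p}\Big]\le\frac{\mathbb E[Rm]}p+\frac{\mathbb E[(1-R)(1-m)]}{1-p}-1=\frac{\operatorname{Cov}(R,m)}{v}.\quad∎$$

**Lemma E.2.** *For a binary response $R$, $\|\bar m-\bar\ell\|^2\le V_R(\bar\ell)$. If $R(0)\equiv0$, the right side can be multiplied by $\max_s(1-\pi(s))$.*

*Proof.* Convexity of the variance and Lemma E.1(ii) give

$$\|\bar m-\bar\ell\|^2\le\mathbb E\left[\frac{\operatorname{Var}(R(1)-\ell_1\mid S)}{\pi(S)}+\frac{\operatorname{Var}(R(0)-\ell_0\mid S)}{1-\pi(S)}\right].$$

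Within each stratum $\bar\ell$ is linear in $\Psi$, so replacing $\ell_a$ by $\bar\ell$ cannot decrease either variance. By (2.1), the right side is therefore at most $V_R(\bar\ell)$.

If $R(0)\equiv0$, then $\|\bar m-\bar\ell\|^2=\mathbb E[(1-\pi(S))\operatorname{Var}(m_1-\ell_1\mid S)/\pi(S)]$, and the same comparisons apply. ∎
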